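# The Cost of Keeping Bidders Independent under Fair Tie-Breaking in Sequential Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Thoma, Bosshard, and Seuken compute and verify equilibria of sequential auctions using finitely many public beliefs, under each of which the bidders are independent. They exclude random tie-breaking because it correlates the bidders. We ask how much the auctioneer must announce to remove this correlation, when each round sells one item to a highest bidder and reveals the winner and the winning bid. We make three contributions. First, if any subset of $n$ bidders can tie, uniform tie-breaking requires a message with exactly $\lceil n/2\rceil$ possible values. Second, if winning probabilities may have relative error $\varepsilon$ and $n\ge\varepsilon^{-8/5}$, the answer is $\varepsilon^{-2/5}$, up to a factor $O(\log^{6/5}n)$. Third, we consider sequential sales with i.i.d. bidders and symmetric, strictly increasing bids on a type grid. Breaking ties fairly and keeping the bidders i.i.d. for $t\le n/2$ rounds requires $n^{2-2^{1-t}}$ public beliefs per grid cell, up to a factor $O(t\log n)$. Our construction extends equilibrium verification to these fair auctions.

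## 1 Introduction

The usual way to resolve a tie in an auction is to draw the winner uniformly at random. In a sequential auction, this draw affects what the losers learn. Suppose that bidder 1 wins against bidders 2 and 3 with a bid of $b$. The likelihood of this outcome is $1$, $1/2$, or $1/3$, according to whether zero, one, or two of the losers also bid $b$. Since $1\cdot\frac13\neq\frac12\cdot\frac12$, the losers enter the next round with correlated types.

### 1.1 Ties in Equilibrium Computation

Thoma, Bosshard, and Seuken (2025) compute approximate perfect Bayesian equilibria (PBEs) by backward induction over public beliefs. They use piecewise-constant strategies to make the set of beliefs finite, and they need each belief to be a product distribution. Piecewise-constant strategies produce ties. In a footnote, the authors observe that random tie-breaking can then destroy independence, and they restrict attention to deterministic mechanisms. A fixed priority order, however, makes symmetric bidders asymmetric. Their symmetric experiments neglect this asymmetry to save time, a shortcut that they point out could invalidate verification.

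We ask whether an additional announcement can reconcile fairness with independence, and at what cost. Two solutions are immediate. The auctioneer can name the tied bidders, which takes $2^{n-1}$ messages per winner. She can also give every bidder a uniform ticket in $[0,1]$ and announce the winning ticket, which takes a continuum of messages. Both are expensive, since every distinct posterior is another auction for the algorithm to solve.

### 1.2 Our Contribution

Throughout, each round sells one item to a highest bidder, and the winner and the winning bid are public. Our lower bounds concern bids at which any subset of the bidders can tie.

First, we settle exact fairness (Section 4). Without a message, independence permits only a priority order with coin flips between disjoint pairs of neighbors. Uniform tie-breaking needs exactly $\lceil n/2\rceil$ messages, so one bit suffices for four bidders.

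Second, we allow a relative error $\varepsilon$ in the winning probabilities (Section 5). Then $O(\varepsilon^{-2/5}\log^{6/5}n)$ messages suffice, and $\Omega(\varepsilon^{-2/5})$ are necessary once $n\ge\varepsilon^{-8/5}$. The lower bound covers asymmetric rules and messages that name bidders.

Third, we count beliefs over several rounds, for i.i.d. bidders whose bids are symmetric and strictly increasing on a grid (Section 6). If tie-breaking is fair and keeps the bidders i.i.d., the least number of beliefs per cell after $t=1,2,3,\dots$ rounds is
$$n,\quad n^{3/2},\quad n^{7/4},\quad\dots,$$
up to a factor $O(t\log n)$, for $t\le n/2$. One rule, which depends only on $n$, attains all these bounds. The verification bound of Thoma et al. is valid under this rule.

## 2 Related Work

### 2.1 Equilibrium Computation

The closest work is that of Thoma et al. (2025), who identify the obstacle that we study. They build on the single-round verification of Bosshard et al. (2020) and the dynamic program of Ouyang, Tavafoghi, and Teneketzis (2017). Pieroth, Kohring, and Bichler (2023) verify ex-ante Nash equilibria without assuming independence, with guarantees for Lipschitz strategies. We know of no earlier bounds on the announcements needed to undo the correlation caused by tie-breaking.

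### 2.2 Mixtures and Fair Orders

The least number of product distributions in a mixture is a nonnegative tensor rank (see Montúfar 2013). The link between binomial mixtures, Hankel matrices, and Gaussian quadrature is classical (Lindsay 1989; Gordon et al. 2020), and Theorem 1 is a short application of it. Theorems 2 and 3 need further arguments, because many mixtures must be compatible with one another: across winners in the first case and across rounds in the second.

An auctioneer could draw a priority order after the bidding and publish it. Fairness then means min-wise independence, which requires exponentially many orders (Broder et al. 2000). Gavenčiak, Haeupler, and Rozhoň (2026) use quadrature to show that the smallest possible die in a permutation-fair family of $n$ dice has $\Theta(n^2)$ faces. Our rules need only select a winner, and they need not arise from dice.

We also borrow several tools. The signed measures in our lower bound are due to Block and Marschak (1960), and their interpretation as a flow is due to Fiorini (2004). The rank bound for nearly orthogonal vectors is standard (Alon 2009). Reversing and randomizing orders to cancel errors is familiar from splitting methods (Strang 1968; Childs, Ostrander, and Su 2019). Lemma 2 collects known facts about quadrature (Szegő 1975; Mhaskar, Narcowich, and Ward 2001), which we prove in the form we need.

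## 3 Preliminaries

### 3.1 Formal Model

There is a set $N$ of $n\ge3$ unit-demand bidders, whose values are independent and have densities on $[0,1]$. In each of $T<n$ rounds, one of $T$ identical items goes to a highest bidder, who pays the first or the second price and leaves. The auctioneer announces the winner, the winning bid, and a *message* from a finite set. Utility is value minus payment. The symbols $c$ and $C$, and the constants in $O(\cdot)$, denote positive absolute constants.

**Definition 1 (Lottery).** A lottery with $r$ messages specifies, for each nonempty set $S\subseteq N$ of highest bidders, probabilities $K(i,m\mid S)$ of choosing winner $i\in S$ and message $m\in\{1,\dots,r\}$. These sum to one. Write $K(i\mid S)=\sum_mK(i,m\mid S)$.

- The lottery is *$\varepsilon$-fair* if $\big||S|\,K(i\mid S)-1\big|\le\varepsilon$ whenever $i\in S$. It is *fair* if it is $0$-fair.
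- It is *independent* if there are functions $g_{imj}:\{0,1\}\to\mathbb R_{\ge0}$ such that, for all $S\ni i$,
$$K(i,m\mid S)=\prod_{j\ne i}g_{imj}\big(\mathbf 1[j\in S]\big).$$

### 3.2 Beliefs and Independence

Call a bid $b$ *contested* if every bidder has positive probability of bidding $b$ and positive probability of bidding less. The next lemma shows that Definition 1 covers even an auctioneer who knows the strategies and uses all the bids.

**Lemma 1.** *Consider a round with independent types and pure strategies.*

*(a) Under an independent lottery, the losers' types are independent given the announcement.*

*(b) Suppose that a highest bidder and one of $r$ messages are chosen by any randomized rule, and that the losers are independent after every announcement with the contested winning bid $b$. Then*
$$K(i,m\mid S)=\Pr(i,m\mid\text{the bidders in }S\text{ bid }b\text{ and the others bid less})$$
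*is an independent lottery. It is $\varepsilon$-fair if the rule is $\varepsilon$-fair at every bid vector.*

Messages with the same winner and the same posterior can be merged. Lower bounds on messages therefore also bound the number of distinct posteriors. All proofs are in Appendix A.

## 4 Exactly Fair Tie-Breaking

Without a message, the determinism assumed by Thoma et al. is nearly unavoidable.

**Proposition 1 (Silent Lotteries).** *A lottery with one message is independent if and only if it has the following form. Fix a priority order and disjoint pairs of neighbors in it. Swap each pair according to an independent, possibly biased coin, and select the first tied bidder. In particular, at most two bidders in any tie have a chance to win.*

To construct fair lotteries, we use quadrature. A *quadrature of degree $d$* consists of finitely many nodes $u_m\ge0$ and weights $w_m>0$ such that
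$$\sum_m w_mu_m^s=\int_0^1u^s\,du=\frac1{s+1}\qquad(s=0,\dots,d).$$

**Definition 2 (Quadrature Lottery).** Fix a quadrature of degree $n-1$. If $k\ge1$ bidders submit the highest bid, draw the winner uniformly among them and announce $m$ with probability $k\,w_mu_m^{k-1}$.

These probabilities sum to one, and $K(i,m\mid S)=w_mu_m^{|S|-1}$. The lottery is therefore fair and independent. It remains so when some bidders have left.

**Theorem 1 (Exact Fairness).** *Every fair independent lottery uses at least $\lceil n/2\rceil$ messages for each winner. The lottery given by the Gauss–Legendre quadrature with $\lceil n/2\rceil$ nodes attains this bound. For even $n$, it is the only one that does, up to renaming each winner's messages.*

**Example 1.** For $n\le4$, take the nodes $\frac12\pm\frac{\sqrt3}6$ with weights $\frac12$. If there are $1,2,3,4$ highest bidders, the auctioneer announces "$+$" with probability about $0.500,\ 0.789,\ 0.933,\ 0.981$, respectively. This noisy report of the size of the tie removes the correlation exactly, for all priors and strategies.

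## 5 Approximately Fair Tie-Breaking

Let $r(n,\varepsilon)$ be the least number of messages of an $\varepsilon$-fair independent lottery. A natural rule draws tickets from $r$ equally likely levels and resolves remaining ties by priority. Its error is $1/r$ already for two tied bidders. Quadrature converges much faster, but an inexact quadrature does not define a lottery, because the winning probabilities no longer sum to one. The best rate lies between these two.

**Theorem 2 (Approximate Fairness).** *For $n\ge3$ and $0<\varepsilon\le1/2$,*
$$c\,\min\{n^{1/4},\,\varepsilon^{-2/5}\}\ \le\ r(n,\varepsilon)\ \le\ C\,\varepsilon^{-2/5}(\log n)^{6/5}.$$
*The lower bound holds even if $\varepsilon$-fairness is required only for three-way ties.*

The upper bound gives each ticket level its own priority order, which is reversed with probability one half. For three-way ties, each level then contributes an error of about $r^{-3}$. With randomly chosen orders, these errors add up to about $r^{-5/2}$.

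The lower bound studies the likelihood ratios $g_{imj}(1)/g_{imj}(0)$. Fairness forces the ratios of most losers to agree up to $O(\varepsilon^{1/2}r^{1/4})$. The requirement that every tie has a winner forces them to differ by $\Omega(1/r)$.

## 6 Belief Space Abstraction and Verification

### 6.1 Counting Public Beliefs

Now let the types be i.i.d., and partition $[0,1]$ into $J\ge2$ intervals, or *cells*, of positive probability. A strategy profile is *monotone symmetric* if, after every public history, all remaining bidders use the same bids $b_1<\dots<b_J$ on the $J$ cells. These bids may depend on the history.

Let $\beta(j,\lambda)$ be the prior reweighted by $1$ below cell $j$, by $\lambda$ on cell $j$, and by $0$ above it. The initial belief is $\beta(J,1)$. Under a quadrature lottery, the winning bid $b$ and the message $m$ multiply the weight of cell $k$ by
$$\mathbf 1[b_k<b]+u_m\mathbf 1[b_k=b].\tag{1}$$
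Suppose the nodes are positive. Then the remaining bidders stay i.i.d., and $\beta(j,\lambda)$ moves to some $\beta(j',\lambda')$ with $\lambda'\in\{1,u_m,\lambda,\lambda u_m\}$. We use (1) for off-path bids as well. If $b<b_1$, which no single deviator can cause, we move to $\beta(1,1)$.

After $t$ rounds, $\lambda$ is a product of at most $t$ nodes. For fixed $t$, this gives only the bound $O(n^t)$ on the number of its values. We obtain fewer by choosing nodes whose products often coincide.

**Theorem 3 (Number of Public Beliefs).** *Let the bidders be i.i.d., and count beliefs by the common distribution of a remaining bidder.*

*(a) There is a quadrature lottery with at most $n$ messages, depending only on $n$, with the following property. For $1\le t\le T$, the belief after $t$ rounds of any monotone symmetric profile lies in a set of size at most*
$$C\,J\,t\log n\cdot n^{2-2^{1-t}}.$$
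*This set does not depend on the profile.*

*(b) Fix a monotone symmetric profile and $1\le t\le\min\{T,n/2\}$. Suppose that ties are broken uniformly and that the announcements leave the remaining bidders i.i.d. after every history of positive probability. The message rules may depend on the profile and the history. Then at least*
$$c\,J\,n^{2-2^{1-t}}$$
*distinct beliefs have positive probability after $t$ rounds.*

The exponent comes from the clustering of quadrature nodes near $1$. A belief with weight $\lambda$ must have many successors with weights just below $\lambda$, so every round forces a finer set of beliefs.

### 6.2 Verification Procedure

Use the lottery of Theorem 3(a). A *state* $s$ consists of the round and the pair $(j,\lambda)$. Consider a monotone symmetric profile whose bids $b_k(s)$ depend only on the state. Let $W(\theta,k,b\mid s)$ be the expected utility of a bidder with value $\theta$ who bids $b$ now and uses the bids of cell $k$ afterwards. Define
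$$e(s)=\max_k\ \max_{\theta\text{ an endpoint of cell }k}\Big[\sup_bW(\theta,k,b\mid s)-W\big(\theta,k,b_k(s)\mid s\big)\Big].$$

**Proposition 2 (Verification with Fair Ties).** *Let $\bar e$ be the largest sum of $e(s)$ along a path of successive states. With beliefs given by (1), no type can gain more than $\bar e$ by any deviation after any history. Thus the profile and these beliefs form an $\bar e$-PBE.*

This is the bound of Thoma et al. (2025, Theorem 2). The additional point is that (1) remains the correct posterior for a bidder who has deviated. The allocation and payment rules are those of the auction with uniform tie-breaking. The certificate applies to the auction in which the message is announced.

## 7 Conclusion

For single-item rounds with public winning bids, fair tie-breaking is compatible with finitely many independent public beliefs. We have determined the number of messages for exact fairness, the exponent for approximate fairness with many bidders, and the exponent of the number of symmetric beliefs after each fixed number of rounds.

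Theorem 2 leaves a gap when $n$ is much smaller than $\varepsilon^{-8/5}$, and we do not know whether $n^{1/4}$ can be replaced by $n$. It is also open whether the factor $t\log n$ in Theorem 3 is needed.

## Appendix A: Proofs

### Proof of Lemma 1

(a) Given the bids $x_1,\dots,x_n$, the likelihood of the announcement $(i,b,m)$ is
$$\mathbf 1[x_i=b]\prod_{j\ne i}\big(g_{imj}(0)\mathbf 1[x_j<b]+g_{imj}(1)\mathbf 1[x_j=b]\big).$$
This is a product over bidders, and hence so is the posterior.

(b) Fix $i$ and $m$. If $(i,b,m)$ has probability zero, take $g_{imj}=0$. Otherwise, by Bayes' rule, $K(i,m\mid S)$ is proportional to the posterior probability of the conditioning event divided by its prior probability. As functions of $S\ni i$, both are products over $j\ne i$, and the latter is positive. Finally, $\varepsilon$-fairness is preserved by averaging over bid vectors. ∎

### Proof of Proposition 1

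Since $K(i\mid\{i\})=1$, independence gives $K(i\mid S)=\prod_{j\in S\setminus i}a_{ij}$. Two-way ties give $a_{ij}+a_{ji}=1$.

Form a random tournament in which $i$ beats $j$ with probability $a_{ij}$, independently across pairs. Then $K(i\mid S)$ is the probability that $i$ beats everyone else in $S$. These probabilities sum to one on each triple, so no tournament in the support contains a three-cycle. Each is therefore a linear order.

Call a pair *random* if $0<a_{ij}<1$. Reversing a random pair keeps a tournament in the support. Reversing a single pair in a linear order preserves transitivity only if the two are neighbors. Hence every random pair is adjacent in every order of the support. If $\{i,j\}$ and $\{j,l\}$ were distinct random pairs, reversing the first would separate $j$ from $l$. So the random pairs are disjoint, which gives the stated form.

Conversely, a rule of the stated form orients all pairs independently, so its winning probabilities are products. ∎

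### Proof of Theorem 1

Fix a winner $i$, and choose two disjoint lists of $h=\lfloor(n-1)/2\rfloor$ other bidders. For $0\le a,b\le h$, let $S_{ab}$ consist of $i$, the first $a$ bidders of one list, and the first $b$ of the other. Fairness gives
$$\sum_mK(i,m\mid S_{ab})=\frac1{a+b+1}.$$
The right side is the Gram matrix of $1,u,\dots,u^h$ in $L^2[0,1]$, so it has rank $h+1=\lceil n/2\rceil$. By independence, each message contributes a matrix of rank at most one. This proves the lower bound.

The Gauss–Legendre quadrature with $r$ nodes has positive weights, distinct nodes in $(0,1)$, and degree $2r-1$. Taking $r=\lceil n/2\rceil$ gives the upper bound.

For uniqueness, we use Kruskal's theorem in the form of Sidiropoulos and Bro (2000). It states that a decomposition of a tensor of order $d\ge3$ into $r$ rank-one terms is unique, up to the order of the terms, if $k_1+\dots+k_d\ge2r+d-1$. Here $k_j$ is the largest number such that any $k_j$ of the $r$ factors in coordinate $j$ are linearly independent.

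For $n=2r$, the tensor $K(i\mid\cdot)$ has order $d=2r-1$. The Gauss–Legendre factors $(1,u_m)$ give $k_j=2$, and $2d=2r+d-1$. ∎

### Proof of Theorem 2: Upper Bound

If $\varepsilon<n^{-5/2}$, apply Theorem 1. Otherwise, let $0<\gamma\le1/2$ be a parameter, and put
$$y_m=\frac{\varepsilon}{4n}\Big(\frac{1+\gamma}{1-\gamma}\Big)^m.$$
Let $R$ be the least index with $y_R\ge\log(4/\varepsilon)$, so that $R=O(\gamma^{-1}\log n)$. The points $y_0,\dots,y_R$ divide $[0,\infty)$ into levels $0,\dots,R+1$. For $1\le m\le R$, level $m$ has endpoints $(1\pm\gamma)z_m$, where $z_m$ is its midpoint. Fix an order $\pi_m$ of $N$ for each level.

**The lottery.** Draw an independent exponential time of rate one for each highest bidder, and let $m$ be the earliest occupied level. A fair coin selects $\pi_m$ or its reverse. Among the bidders in level $m$, the first in the selected order wins. The message consists of $m$ and the coin, so there are $2(R+2)$ messages.

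Given the coin, bidder $i$ wins in level $m$ exactly when his time lies in that level and each other $j\in S$ has a time above a threshold. The threshold is the upper endpoint of the level if $j$ precedes $i$, and the lower endpoint otherwise. Hence the lottery is independent.

Let $k=|S|$. Put $\chi^m_{ij}=1$ if $i$ precedes $j$ in $\pi_m$, and $\chi^m_{ij}=-1$ otherwise. For $1\le m\le R$, level $m$ contributes
$$2\sinh(\gamma z_m)\,e^{-kz_m}\cosh\Big(\gamma z_m\sum_{j\in S\setminus i}\chi^m_{ij}\Big)\tag{2}$$
to $K(i\mid S)$. The two outer levels together contribute between $0$ and $y_0+e^{-ky_R}\le\varepsilon/(2k)$.

**Choosing the orders.** Draw the $\pi_m$ independently and uniformly. By symmetry, $K(i\mid S)$ has mean $1/k$. The numbers $\log z_m$ are at least $2\gamma$ apart, so comparison with an integral gives
$$\sum_mz_m^ae^{-kz_m/2}=O(\gamma^{-1}k^{-a})\qquad(a=5,6).\tag{3}$$

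In (2), write $\cosh x=1+x^2/2+O(x^4e^{|x|})$, and use $\sinh x\le xe^x$. The constant term does not depend on the orders. By (3), the remainders sum to
$$O\Big(\gamma^5k^4\sum_mz_m^5e^{-kz_m/2}\Big)=O(\gamma^4/k).$$
The quadratic terms sum to
$$\sum_{j,l\in S\setminus i}\ \sum_m\alpha_{km}\chi^m_{ij}\chi^m_{il},\qquad\alpha_{km}=(\gamma z_m)^2\sinh(\gamma z_m)e^{-kz_m}.$$
By (3), $\sum_m\alpha_{km}^2=O(\gamma^5k^{-6})$.

Apply Hoeffding's inequality and a union bound over the at most $n^4$ tuples $(i,j,l,k)$. There is then a choice of orders for which every inner sum is within $O(\gamma^{5/2}k^{-3}\sqrt{\log n})$ of its mean. For these orders and all $i\in S\subseteq N$,
$$|kK(i\mid S)-1|\le\varepsilon/2+O\big(\gamma^{5/2}\sqrt{\log n}\big).$$
Taking $\gamma=c\,(\varepsilon/\sqrt{\log n})^{2/5}$ proves the bound. ∎

### Proof of Theorem 2: Lower Bound

Consider an independent lottery with $r$ messages that is $\varepsilon$-fair on triples. Let $\kappa>0$ be a small absolute constant. The implied constants below do not depend on $\kappa$. If $n<r^4/\kappa^3$, then $r\ge cn^{1/4}$ and we are done. So assume $n\ge r^4/\kappa^3$.

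Let $\mathbb E_i$ denote expectation over a message $m$ drawn with probability $K(i,m\mid\{i\})=\prod_{j\ne i}g_{imj}(0)$. For messages of positive probability, put
$$a_{ij}(m)=g_{imj}(1)/g_{imj}(0),\qquad\bar a_{ij}=\min\{a_{ij},1\}.$$

**Step 1: Fairness makes most ratios agree.** Fix $i$. For each message with $K(i,m\mid\{i\})=0$, mark one bidder $j$ with $g_{imj}(0)=0$. That message is sent only if $j$ is tied. For distinct unmarked $j,l\ne i$, we therefore have
$$\mathbb E_i[a_{ij}a_{il}]=K(i\mid\{i,j,l\})\in\Big[\frac{1-\varepsilon}3,\frac{1+\varepsilon}3\Big].$$

View the $a_{ij}$ as vectors in a space of dimension at most $r$, with inner product $\mathbb E_i[xy]$. Let $\delta=(2\varepsilon\sqrt r)^{1/2}$. Take a maximal family of $P$ disjoint unmarked pairs $\{j,l\}$ with $\|a_{ij}-a_{il}\|>\delta$.

The difference vectors of two distinct pairs have inner product at most $4\varepsilon/3$ in absolute value. After normalization, their Gram matrix $\Gamma$ has unit diagonal, and its other entries are at most $2/(3\sqrt r)$ in absolute value. Since $\Gamma$ has rank at most $r$,
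$$P^2=(\operatorname{tr}\Gamma)^2\le r\operatorname{tr}(\Gamma^2)\le rP+\tfrac49P^2.$$
Hence $P\le2r$.

Call a bidder *exceptional for $i$* if he is marked or belongs to one of the pairs. There are at most $5r$ such bidders. By maximality,
$$\mathbb E_i|\bar a_{ij}-\bar a_{il}|\le\delta\quad\text{if neither }j\text{ nor }l\text{ is exceptional for }i.\tag{4}$$

**Step 2: A conservation law.** Let $V\subseteq N$. For $i\in V$, define a signed measure on the sets $B\subseteq V\setminus i$ by
$$\mu_i(B)=\sum_m\ \prod_{j\notin V}g_{imj}(0)\prod_{j\in B}g_{imj}(1)\prod_{j\in V\setminus(B\cup i)}\big(g_{imj}(0)-g_{imj}(1)\big).$$
For $i\in S\subseteq V$, summing over $B\supseteq S\setminus i$ gives $K(i\mid S)$. It follows that, for every real function $\Phi$ on the subsets of $V$,
$$\sum_{i\in V}\ \sum_{B\subseteq V\setminus i}\mu_i(B)\big[\Phi(B\cup i)-\Phi(B)\big]=\Phi(V)-\Phi(\emptyset).\tag{5}$$
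Indeed, for $\Phi(B)=\mathbf 1[B\supseteq S]$ with $S\ne\emptyset$, this says that $\sum_{i\in S}K(i\mid S)=1$. These functions and the constants span all $\Phi$.

**Step 3: A subset on which the measures are nearly positive.** Define $\nu_i$ like $\mu_i$, but with $g_{imj}(1)$ replaced by $\min\{g_{imj}(0),g_{imj}(1)\}$. This is a probability measure. It draws $m$ as in $\mathbb E_i$, and then includes each $j\in V\setminus i$ independently with probability $\bar a_{ij}(m)$.

Let $\eta_i=\|\mu_i-\nu_i\|_1$ and $d_{imj}=(g_{imj}(1)-g_{imj}(0))^+$. For each message, the factor of $j\in V\setminus i$ in $\nu_i$ has $\ell^1$ norm $g_{imj}(0)$. It differs from the factor in $\mu_i$ by a vector of norm $2d_{imj}$. Expanding the products gives
$$\eta_i\le\sum_m\Big[\prod_{j\ne i}\big(g_{imj}(0)+2d_{imj}\mathbf 1[j\in V]\big)-\prod_{j\ne i}g_{imj}(0)\Big].$$

Include each bidder in $V$ independently with probability $\rho=\kappa/r^2$. The $m$th bracket has mean $F(2\rho)-F(0)$, where
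$$F(x)=\prod_{j\ne i}\big(g_{imj}(0)+x\,d_{imj}\big).$$
This function is nonnegative and convex on $[0,1]$. Moreover, $F(1)=\prod_j\max\{g_{imj}(0),g_{imj}(1)\}$ equals $K(i,m\mid S)$ for some $S$, so $F(1)\le1$. The bracket thus has mean at most $2\rho$, and $\sum_{i\in V}\eta_i$ has mean at most $2\rho^2rn$.

Let $X$ count the ordered pairs $(j,l)$ in $V$ with $l$ exceptional for $j$. Its mean is at most $5\rho^2rn$. By the inequalities of Markov and Chebyshev, there is a set $V$ of size $v\ge\rho n/2$ for which both quantities are at most four times these bounds. Fix such a set. Then
$$v\ge\frac{r^2}{2\kappa^2},\qquad\frac1v\sum_{i\in V}\eta_i\le\frac{16\kappa}r,\qquad\frac X{v^2}\le\frac{80r}n=O(\kappa/r).\tag{6}$$

For $j\in V$, put $U_j(m)=\frac1v\sum_{l\in V\setminus j}\bar a_{jl}(m)$. Then
$$|\bar a_{ji}-U_j|\le\frac1v+\frac1v\sum_{l\in V\setminus j}|\bar a_{ji}-\bar a_{jl}|.$$
Together with (4) and (6), this gives
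$$\frac1{v^2}\sum_{i\ne j\in V}\mathbb E_j|\bar a_{ji}-U_j|\le\delta+\frac{2X}{v^2}+\frac1v=\delta+O(\kappa/r).\tag{7}$$

Write $u=|B|/v$. Under $\nu_j$ and given $m$, the variable $u$ has mean $U_j(m)$ and variance at most $1/v$. So $|u-U_j|$ has mean at most $v^{-1/2}=O(\kappa/r)$.

**Step 4: The ratios must differ.** Fix $i\in V$ and divide $[0,1]$ into $2r$ equal intervals. At least $r$ of them contain no value of $U_i$ in their interior. On those intervals let $\varphi(x)=\sin^2(2\pi rx)/(2\pi r)$, and elsewhere let $\varphi=0$. Then:

- $\varphi(U_i)=0$ for every message;
- $|\varphi'|\le1$, and $\varphi'$ is $4\pi r$-Lipschitz;
- $\int_0^1\varphi\ge1/(8\pi r)$.

Apply (5) to $\Phi(B)=H(\xi,u)$, where $\xi=\mathbf 1[i\in B]$ and
$$H(\xi,u)=(\xi-u)\varphi(u)+\int_0^u\varphi,\qquad\partial_uH=(\xi-u)\varphi'(u).$$
The right side of (5) is $\int_0^1\varphi$. We bound the two kinds of increments on the left side.

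*Adding $i$.* The increment is within $1/v$ of $\varphi(u)$, so its absolute value is at most one. Since $\varphi(u)\le|u-U_i|$, its mean under $\nu_i$ is $O(\kappa/r)$.

*Adding $j\ne i$.* The increment is $(\xi-u')\varphi'(u')/v$ for some $u'\in[u,u+1/v]$, so its absolute value is at most $1/v$. With $u^\circ=|B\setminus i|/v$,
$$(\xi-u')\varphi'(u')=(\xi-U_j)\varphi'(u^\circ)+O\big(|u-U_j|+r/v\big).$$
Under $\nu_j$ and given $m$, the variable $\xi$ has mean $\bar a_{ji}(m)$ and is independent of $u^\circ$. The mean increment is therefore at most
$$\frac1v\Big(\mathbb E_j|\bar a_{ji}-U_j|+O(\kappa/r)\Big).$$

Replacing each $\mu$ by $\nu$ in (5) costs at most $\eta_i+\frac1v\sum_j\eta_j$. Thus
$$\frac1{8\pi r}\le\frac1v\sum_{j\in V\setminus i}\mathbb E_j|\bar a_{ji}-U_j|+\eta_i+O(\kappa/r).$$
Average over $i\in V$ and use (6) and (7). This gives $1/(8\pi r)\le\delta+O(\kappa/r)$. For small enough $\kappa$, we obtain
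$$2\varepsilon\sqrt r=\delta^2\ge(16\pi r)^{-2},$$
and hence $r\ge c\,\varepsilon^{-2/5}$. ∎

### Proof of Theorem 3

We first need a lemma on quadrature. Write $u=\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. The *angular length* of an interval $I\subseteq[0,1]$ is its length in $\vartheta$, namely $\int_Idu/\sqrt{u(1-u)}$.

**Lemma 2.**

*(a) If a finite set $G$ cuts $[0,1]$ into intervals of angular length at most $1/(2n)$, then there is a quadrature of degree $n-1$ with at most $n$ nodes, all in $G$.*

*(b) A quadrature of degree $2d-2$ has a node in every closed interval of angular length at least $3\pi/d$.*

*Proof.* (a) Let $p$ be a polynomial of degree at most $n-1$ that is nonnegative on $G$. Put $F(\vartheta)=\frac12p(\sin^2(\vartheta/2))\sin\vartheta$. This is an odd trigonometric polynomial of degree at most $n$. Bernstein's inequality in $L^1$ (Zygmund 1959, Chapter X) gives $\int_0^\pi|F'|\le n\int_0^\pi|F|$.

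Each interval of the partition has an endpoint at which $F\ge0$. On that interval, the negative part $F^-$ is at most the integral of $|F'|$ over the interval. Therefore
$$\int_0^\pi F^-\le\frac1{2n}\int_0^\pi|F'|\le\frac12\int_0^\pi|F|,$$
and so $\int_0^1p=\int_0^\pi F\ge0$. By Farkas' lemma, integration on this $n$-dimensional space of polynomials is a nonnegative combination of evaluations on $G$. By Carathéodory's theorem, $n$ evaluations suffice.

(b) Let $P_d$ be the Legendre polynomial of degree $d$ on $[0,1]$. The angle of its $k$th zero lies between $(2k-1)\pi/(2d+1)$ and $2k\pi/(2d+1)$ (Szegő 1975, Theorem 6.21.2). The given interval therefore contains two zeros $x<x'$.

Let $Q=P_d/((u-x)(u-x'))$. By orthogonality, $P_dQ=(u-x)(u-x')Q^2$ has integral zero. If no node lay in $[x,x']$, exactness and positivity of the weights would force $Q$ to vanish at every node. Then $\int_0^1Q^2=0$, which is false. ∎

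**Proof of Theorem 3(a).** Let $M=2^A\in[8n,16n)$ be a power of two, and let $D=\lceil2\log M\rceil$. Define the following sets:

- for $0\le a<A$, let $Y_a$ consist of the multiples of $2^a/M^2$ in $[0,4^{a+1}/M^2]$, so that $|Y_a|\le5\cdot2^a$;
- let $Y_A$ consist of the multiples of $2^A/M^2=1/M$ in $[0,D]$.

Put $Y=\bigcup_aY_a$ and $G=\{e^{-y}:y\in Y\}$.

For $u=e^{-y}$, we have $|d\vartheta/dy|=(e^y-1)^{-1/2}\le y^{-1/2}$. Consecutive points $0<y<y'$ of $Y$ satisfy $y'-y\le\sqrt y/M$, so their gap has angular length at most $1/M$. The gap from $y=0$ to $y=1/M^2$ has angular length at most $2/M$. The remaining interval $0\le u\le e^{-D}$ has angular length at most $\pi/M$. Since $\pi/M\le1/(2n)$, Lemma 2(a) gives a quadrature lottery with at most $n$ nodes, all in $G$.

By (1), and since $0\in Y$, the value of $-\log\lambda$ after $t$ rounds is a sum of $t$ elements of $Y$. Let $Z_t$ be the number of distinct such sums, with $Z_0=1$.

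Fix $0\le a\le A$. A sum either has a term in $Y_0\cup\dots\cup Y_{a-1}$, or it is a multiple of $2^a/M^2$ in $[0,tD]$. Hence
$$Z_t\le5(2^a-1)Z_{t-1}+2tDM^2/2^a.\tag{8}$$

We show by induction that $Z_t\le80tDM^2/x$ for $t\ge1$, where $x=M^{2^{1-t}}$. If $x\le40$, take $a=0$ in (8). Otherwise, choose $a$ with $x/20<2^a\le x/10$. We have $Z_{t-1}\le80tDM^2/x^2$, directly for $t=1$ and by induction for $t>1$. Each term of (8) is then at most $40tDM^2/x$.

There are thus at most $JZ_t\le80JtD\,M^{2-2^{1-t}}$ beliefs after $t$ rounds. ∎

**Proof of Theorem 3(b).** With positive probability, all types lie in any given cell. So every cell occurs as the highest cell in the support of some belief, and there are at least $J$ beliefs. By adjusting $c$, we may assume that $n$ is large.

Fix a cell $j\ge2$. Consider the histories of positive probability in which each of the first $\tau$ rounds is won with the bid of cell $j$. For such a history, let $\lambda$ be the posterior odds of cell $j$ against the lower cells, divided by the prior odds. Let $\Lambda_\tau$ be the set of values $\lambda\in(0,\infty)$ that occur. Thus $\Lambda_0=\{1\}$.

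*Each transition is a quadrature.* Let $\tau\le t$, take a history with $\lambda\in\Lambda_{\tau-1}$, and fix the next winner $i$. There are $L=n-\tau\ge\lceil n/2\rceil$ losers. The bid of cell $j$ is contested, so we can define $K$ as in Lemma 1(b).

A message that gives cell $j$ posterior probability one is sent only if all $L$ losers tie. For every other message of positive probability, Bayes' rule and the i.i.d. assumption give $K(i,m\mid S)=w_mu_m^{|S|-1}$, and the new odds ratio is $\lambda u_m$. By fairness, these $w_m$ and $u_m$ form a quadrature of degree $L-1$.

Apply Lemma 2(b) with $d=\lceil n/4\rceil$, for which $2d-2\le L-1$. It shows that $\Lambda_\tau$ meets every closed interval $I\subseteq(0,\lambda]$ with
$$\int_I\frac{dx}{\sqrt{x(\lambda-x)}}\ge\frac{12\pi}n.\tag{9}$$

*The gaps shrink.* Put $\alpha=60/n<1$ and $\ell_\tau=\alpha^{2-2^{1-\tau}}$. Then $\ell_0=1$ and $\ell_\tau=\alpha\sqrt{\ell_{\tau-1}}\le\ell_{\tau-1}$. We claim that, for $1\le\tau\le t$, the set $\Lambda_\tau$ meets every interval
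$$I=[a,a+\ell_\tau]\subseteq(0,\,1-\ell_1-\dots-\ell_{\tau-1}].$$

For $\tau=1$, take $\lambda=1$. For $\tau>1$, induction gives some $\lambda\in\Lambda_{\tau-1}$ in $[a+\ell_\tau,\,a+\ell_\tau+\ell_{\tau-1}]$. In both cases $I\subseteq(0,\lambda]$, and $x(\lambda-x)\le2\ell_{\tau-1}$ on $I$. The integral in (9) is therefore at least
$$\frac{\ell_\tau}{\sqrt{2\ell_{\tau-1}}}=\frac\alpha{\sqrt2}>\frac{12\pi}n,$$
which proves the claim.

For large $n$, we have $\ell_1+\dots+\ell_{t-1}\le\alpha+n\alpha^{3/2}\le1/2$. Hence
$$|\Lambda_t|\ge\lfloor1/(4\ell_t)\rfloor\ge c\,n^{2-2^{1-t}}.$$
Different pairs $(j,\lambda)$ give different beliefs, because $j$ is the highest cell in the support. Summing over $j=2,\dots,J$ completes the proof. ∎

### Proof of Proposition 2

Fix a bidder who is still in the auction. By the proof of Lemma 1(a), his own bid enters the likelihood of an announcement only through a factor that does not involve the other types. Whatever he has bid, his posterior about the remaining opponents is therefore given by (1). He thus faces a Markov decision problem on the states, which ends when he wins or the rounds run out.

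Let $\theta$ lie in cell $k$, and let $\Delta(\theta\mid s)$ be the supremum of his gains from deviating at state $s$ and afterwards. Bidding $b$ and then continuing in any way yields at most $W(\theta,k,b\mid s)$ plus the expected value of $\Delta$ at the next state. Hence
$$\Delta(\theta\mid s)\le\Big[\sup_bW(\theta,k,b\mid s)-W\big(\theta,k,b_k(s)\mid s\big)\Big]+\max_{s'}\Delta(\theta\mid s'),$$
where $s'$ ranges over the successors of $s$, and the last term is zero in the final round.

For fixed $k$ and $b$, the function $W$ is affine in $\theta$. The bracket is therefore convex in $\theta$, so on cell $k$ it is at most $e(s)$. Backward induction gives $\Delta\le\bar e$. ∎
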